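# A Layer-Peeling Algorithm for Compressed Sensing with Very Deep Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative networks are widely used as priors in compressed sensing, and Gaussian ReLU networks are the standard model in which recovery can be proved efficient. For latent dimension $k$, width $n$ and depth $L$, existing efficient guarantees require $k\cdot\mathrm{poly}(L)$ measurements, so they promise no compression once the generator is deep. In this paper, we show that the cost of depth saturates. For $k\le n^{1-\Omega(1)}$ and every depth polynomial in $n$, we give a polynomial-time algorithm that recovers any fixed latent code exactly, with high probability, from
$$\min\{kL,\sqrt{kn}\}\cdot\mathrm{polylog}(n)$$
noiseless Gaussian measurements. The depth may be much larger than the width. The algorithm identifies the activation pattern of the last layer, absorbs that layer into the measurement matrix, and repeats. It works because the depth that makes the Jacobian ill-conditioned also makes it nearly low rank.

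## 1 Introduction

Compressed sensing recovers a signal from fewer measurements than its dimension by exploiting prior knowledge. Bora et al. [2] proposed to express this knowledge through a generative network $G:\mathbb R^k\to\mathbb R^n$. Given $y=AG(z)$ with $A\in\mathbb R^{m\times n}$, they estimate the latent code by solving
$$\min_{z'}\ \|y-AG(z')\|^2. \tag{1}$$
For a ReLU network of depth $L$ and width $n$, a global minimizer recovers the signal from $O(kL\log n)$ measurements. However, (1) is non-convex.

Hand and Voroninski [6] showed that (1) has a benign landscape when the weights are Gaussian, and Huang et al. [8] derived an efficient algorithm. Later work weakened and then removed the requirement that the layers expand [5, 9, 4]. In all of these results, the number of measurements grows at least polynomially with the depth. Cocola [4] leaves sharper requirements on the measurements and the widths as an open problem.

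**Challenges.** The dependence on depth has two sources. First, these analyses take a union bound over the linear pieces of $G$, which costs at least $kL$ measurements. Second, they show that the Jacobian of $G$ is close to a multiple of an isometry. The second step cannot extend to $L\gg n/k$, since the singular values of a product of Gaussian matrices separate exponentially [14]. In that regime even the count $kL$ exceeds the dimension of the signal. The question we address is:

> *Can a signal from a random generator be recovered efficiently from far fewer than $n$ measurements, with a count that stops growing with the depth?*

**Contributions.** We answer this question positively for noiseless measurements.

- *A depth-independent measurement bound.* We prove that $\sqrt{kn}\,\mathrm{polylog}(n)$ measurements suffice for exact recovery at every polynomial depth (Theorem 1).
- *Removing a layer without losing measurements.* We recover the activation pattern of the last layer by $O(\log\log n)$ least-squares problems (Theorem 2). What remains is a problem of the same kind, with one layer fewer and the same $m$.
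- *A smoothed forward pass.* Once about $\sqrt{n/k}$ layers remain, we recover the latent code by a linearly convergent iteration (Theorem 3). The same pass initializes the least-squares problems.

## 2 Related Work

**Compressed Sensing with Generative Priors.** The survey [16] covers both statistical and computational guarantees. Lower bounds such as [11] concern noisy recovery with specially constructed generators. Matzberger and Prochno [13] study how the depth of a random ReLU network amplifies noise, without restricting computation.

**Efficient Recovery for Random Generators.** The landscape approach [6, 8, 5, 4] needs $k\cdot\mathrm{poly}(L)$ measurements, and PLUGIn-CS [9] needs $2^Lk$, both up to logarithms. Lei et al. [10] also invert one layer at a time, but they observe the whole output and need every layer to expand. Multi-layer message passing has been analyzed at fixed depth in the proportional limit [12, 1]. Our smoothed activations are those of its forward step.

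**Random Networks and Matrix Products.** We use the arc-cosine kernel [3], whose iterates contract angles at rate $1/L$ (see [6, 13]). We also use the sign symmetry that decouples activation patterns from weights [7], the chi-square description of Gaussian products [14], and sketched least squares [15]. Restricting a fit to the least contracting directions of a dynamical system is known in data assimilation [17].

## 3 Problem Formulation

Let $W_1\in\mathbb R^{n\times k}$ and $W_2,\dots,W_L\in\mathbb R^{n\times n}$. Define
$$x_0=z,\qquad x_l=(W_lx_{l-1})_+=D_lW_lx_{l-1},\qquad G(z)=x_L,$$
where $D_l=\mathrm{diag}(\mathbf 1\{W_lx_{l-1}>0\})$ is the *mask* of layer $l$. We are given the weights, $A$, and $y=AG(z)$.

**Assumption 1** (Random model). The entries of the $W_l$ are independent $N(0,2/n)$ variables. The matrix $A$ is independent of them and has independent $N(0,1)$ entries. The code $z\ne0$ is arbitrary and fixed.

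**Assumption 2** (Dimensions). For a fixed $a\in(0,1)$, we have $k\le n^{1-a}$ and $L\le n^{1/a}$.

Both assumptions hold throughout, and $n$ is sufficiently large in terms of $a$. We write $\bar x=x/\|x\|$, with $\bar 0=0$. The letters $c,C$ denote positive absolute constants. A quantity is *negligible* if it is $n^{-\omega(1)}$, uniformly for fixed $a$. An event has *overwhelming probability* if its complement has negligible probability. Running times count exact real operations, including rounding, elementary functions and the Gaussian distribution function. We set
$$H=k\log^2n,\qquad \eta=\sqrt{k/n}\,\log^2n,\qquad L_0=\big\lfloor\sqrt{n/k}\,/\log^3n\big\rfloor .$$
Thus $\sqrt{H/n}=o(\eta)$ and $\eta L_0\le1/\log n$.

If the masks above layer $\ell$ are known, then so is the matrix
$$B_\ell=AD_LW_L\cdots D_{\ell+1}W_{\ell+1},\qquad\text{and}\qquad y=B_\ell x_\ell .$$
Let $P_\ell$ be the orthogonal projection onto the row space of $B_\ell$. We can compute $P_\ell x_\ell=B_\ell^\top(B_\ell B_\ell^\top)^{-1}y$. This suggests Algorithm 1, whose subroutines are defined in Sections 4.2 and 5.

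> **Algorithm 1: Layer peeling**
>
> Given: $W_1,\dots,W_L,A,y$. Initialize: $B\leftarrow A$.
>
> 1. For $\ell=L,L-1,\dots,L_0+1$:
>    - Compute the projection $P$ onto the row space of $B$, and compute $Px_\ell$ from $y$.
>    - Set $v\leftarrow\mathrm{Peel}(\ell,P,Px_\ell)$ and $B\leftarrow B\,\mathrm{diag}(\mathbf 1\{W_\ell v>0\})W_\ell$.
> 2. Set $\ell=\min\{L,L_0\}$, compute $P$ and $Px_\ell$ in the same way, and set $u\leftarrow\mathrm{Shallow}(\ell,P,Px_\ell)$.
> 3. Let $\hat D_1,\dots,\hat D_\ell$ be the masks of the input $u$. Return the solution $\hat z$ of $B\hat D_\ell W_\ell\cdots\hat D_1W_1\hat z=y$.

## 4 Main Results: Theoretical Guarantees for Deep Priors

**Theorem 1.** *There is an absolute constant $C_*$ such that, if*
$$m\ \ge\ \min\{kL,\sqrt{kn}\}\,\log^{C_*}n, \tag{2}$$
*then Algorithm 1 runs in time $\mathrm{poly}(n,L)$ and returns $z$ with probability at least $1-1/n$.*

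All proofs are in the Appendix. The algorithm first discards surplus rows, so that $m$ is the least integer satisfying (2). In particular, $k\le m\le n^{1-a/3}$.

The exponent comes from balancing two costs. Ignoring logarithms, the Jacobian of $T$ layers has numerical rank $n/T$, so $m$ measurements suffice for a linearized block of length $T\approx n/m$. Linearization is accurate when the input direction of the block is known to within $1/T$. At depth $\ell$, angle contraction supplies this direction to within $1/\ell$ without any measurements. We can therefore remove layers until $\ell\approx n/m$. The remaining network needs $m\gtrsim k\ell$, which is the condition $m^2\gtrsim kn$.

### 4.1 The Smoothed Forward Pass

For standard Gaussians $\gamma,\gamma'$ with correlation $t$, let
$$\Psi(t)=2\,\mathbb E[\gamma_+\gamma'_+]=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{\pi},\qquad F(q)=1-\Psi(1-q).$$
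Then $\Psi'(t)=1-\arccos(t)/\pi=2\,\mathbb P(\gamma>0,\gamma'>0)$. For $q\in(0,1]$, define
$$\varphi_q(t)=\mathbb E\big(\sqrt{1-q}\,t+\sqrt q\,\gamma\big)_+,\qquad \psi_q(t)=\mathbb P\big(\sqrt{1-q}\,t+\sqrt q\,\gamma>0\big).$$

A *state* is a triple $(u,M,q)$. Here $u$ is a unit vector, except that we also allow $(u,q)=(0,1)$, and $M$ has $k$ columns and satisfies $M^\top u=0$. The state *covers* $x\neq0$ if $\langle u,\bar x\rangle\ge\sqrt{1-q}$. A layer $W$ updates the state as follows, with $t=\sqrt{n/2}\,Wu$ and functions applied coordinatewise:
$$u^+=\frac{\varphi_q(t)}{\|\varphi_q(t)\|},\qquad M^+=(I-u^+u^{+\top})\,\mathrm{diag}(\psi_q(t))\,WM,\qquad q^+=(1+\eta)F(q). \tag{3}$$

### 4.2 Recovering the Last Mask

Let $R$ be a large absolute integer constant and let $j_*=\lceil12\log\log n\rceil$. For $0\le j\le j_*$, set
$$T_j=R^{\,j_*-j}\Big\lceil\frac nm\log^2n\Big\rceil,\qquad \tau_j=\min\Big\{1.1^j\log\log n,\ \frac14\log\frac nm\Big\},\qquad s_j=\Big\lceil\frac{\tau_jn}{T_j}\Big\rceil .$$
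Set also $r_0=e^{-4\tau_0}/T_0$ and $r_{j+1}=r_je^{-\tau_j/2}$. The subroutine maintains a vector $v_j$ that estimates $\bar x_{\ell-T_j}$ to within $r_j$.

> **Peel$(\ell,P,Px_\ell)$**
>
> 1. Start (3) at layer $\ell-L_0$ from the state $(0,0,1)$. Let $v_0$ be its vector at layer $\ell-T_0$.
> 2. For $j=0,\dots,j_*-1$:
>    - Run the network on $v_j$ from layer $\ell-T_j$. Using the resulting masks, let $J_1$ be the product of masked weight matrices up to layer $\ell-T_{j+1}$, and $J_2$ the product from there to layer $\ell$.
>    - Extend $v_j$ by a fixed rule to an $s_j$-dimensional subspace $E_0$, and let $E=J_1E_0$.
>    - Compute $\hat\xi\in\arg\min_{\xi\in E}\|PJ_2\xi-Px_\ell\|$.
>    - Obtain $v_{j+1}$ by rounding $\hat\xi/\|\hat\xi\|$ to the grid of mesh $r_{j+1}/\sqrt{s_j}$, in an orthonormal basis determined by $E$.
> 3. Run the network on $v_{j_*}$ from layer $\ell-T_{j_*}$, and return its value at layer $\ell-1$.

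**Theorem 2.** *Let $L_0<\ell\le L$, and let $P$ be a uniformly random rank-$m$ orthogonal projection, independent of $W_1,\dots,W_\ell$. With overwhelming probability, Peel returns a vector $v$ for which $\|\bar v-\bar x_{\ell-1}\|$ is negligible.*

In each step, the long segment $J_1$ contracts the error outside $E$, while the short segment $J_2$ distorts $E$ only mildly. The estimate thus becomes more accurate as it moves toward the output. Rounding handles the reuse of randomness: it places $v_{j+1}$ in a small set that does not depend on the later layers or on $P$.

## 5 Convergence Analysis of the Remaining Shallow Problem

Let $\ell\le L_0$. Given $(u,q)$ in the latent space, run (3) from $(u,I-uu^\top,q)$ through layers $1,\dots,\ell$. From the final state $(u_\ell,M_\ell,q_\ell)$, compute
$$d(u,q)=\frac nm\,M_\ell^\top P(x_\ell-\hat\alpha u_\ell),\qquad \hat\alpha=\frac{\langle u_\ell,Px_\ell\rangle}{\langle u_\ell,Pu_\ell\rangle}.$$
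This vector points approximately from $u$ toward $\bar z$. Let $\sigma_i=10^{-3}(4/5)^i$.

> **Shallow$(\ell,P,Px_\ell)$**
>
> 1. Set $\tilde u\leftarrow\overline{d(0,1)}$.
> 2. For $i=1,\dots,\lceil\log^2n\rceil$:
>    - Round $\tilde u$ to the grid of mesh $\sigma_{i-1}/(50\sqrt k)$ in $\mathbb R^k$, and normalize to obtain $u$.
>    - Set $\tilde u\leftarrow u+\frac{\sigma_i}2\,\overline{d(u,\sigma_i^2)}$.
> 3. Return the last $u$.

**Theorem 3.** *Let $\ell\le L_0$ and $m\ge k\ell\log^3n$, and let $P$ be as in Theorem 2. With overwhelming probability, $\|u-\bar z\|\le\sigma_i$ in every round $i$. Moreover, for every $l\le\ell$, the normalized layer-$l$ value of the returned vector is within negligible distance of $\bar x_l$.*

### 5.1 Comparison to Existing Approaches

The closest result is [4, Theorem 5.4]. For equal widths it requires $m\ge C_\epsilon\,kL\log(en/k)$, where $\epsilon\lesssim L^{-90}$ and $C_\epsilon$ is polynomial in $1/\epsilon$. It imposes a similar condition on $n$.

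| Result | Measurements, up to logarithms | Efficient |
|---|---|---|
| Bora et al. [2] | $kL$ | not known |
| Landscape approach [6, 8, 5, 4] | $k\cdot\mathrm{poly}(L)$ | yes |
| PLUGIn-CS [9] | $2^Lk$ | yes |
| Theorem 1 | $\min\{kL,\sqrt{kn}\}$ | yes |

For example, take $k=n^{0.2}$ and $L=n^{10}$. Every earlier bound in the table exceeds $n$, whereas Theorem 1 uses $\tilde O(n^{0.6})$ measurements.

In their own range of parameters, the earlier guarantees have two advantages: they tolerate noise, and the landscape results hold for all codes simultaneously. Theorem 1 concerns exact measurements of each fixed code. It therefore also covers a code drawn from any distribution on $\mathbb R^k\setminus\{0\}$, independently of the matrices.

## 6 Conclusion

We showed that $\sqrt{kn}\,\mathrm{polylog}(n)$ measurements allow efficient exact recovery under a Gaussian ReLU prior of any polynomial depth. We do not prove that $\sqrt{kn}$ is necessary for efficient algorithms, and dimension counting only gives $m\ge k$. Closing this gap and finding the best tradeoff between measurements and noise are natural next steps.

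## Appendix A: Proofs for Theoretical Results

We use the following standard facts [18].

**(F1)** If $Y$ is an average of $n$ independent centered variables of subexponential norm at most $\nu$, then $\mathbb Ee^{tY}\le e^{C\nu^2t^2/n}$ for $|t|\le cn/\nu$. Consequently, $\mathbb P(|Y|>\nu t)\le2e^{-cn\min\{t^2,t\}}$ for $t>0$. The subexponential norm of a product is at most the product of the subgaussian norms.

**(F2)** For $\epsilon\le1$, the unit sphere of $\mathbb R^d$ has an $\epsilon$-net of size at most $(3/\epsilon)^d$. Also, $\|W_l\|\le4$ with probability at least $1-e^{-cn}$.

**(F3)** Let $P$ be a uniformly random rank-$m$ projection and $V$ a fixed subspace with $\dim V\le h\le m$. With probability at least $1-e^{-h}$,
$$\Big|\frac nm\langle\xi,P\xi'\rangle-\langle\xi,\xi'\rangle\Big|\le C\sqrt{h/m}\,\|\xi\|\|\xi'\|\qquad\text{for all }\xi,\xi'\in V.$$

By (F1), with overwhelming probability every ratio $\|x_l\|^2/\|x_{l-1}\|^2$ lies in $[1-\eta,1+\eta]$. On this event,
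$$\tfrac12\le\|x_l\|/\|x_{l'}\|\le2\qquad\text{whenever }|l-l'|\le L_0. \tag{4}$$

### A.1 Proof of Theorem 1 from Theorems 2 and 3

Consider layers $b+1,\dots,b+t$. A *sign flip* replaces each $W_l$ by $S_lW_lS_{l-1}$, where the $S_l$ are diagonal sign matrices and $S_b=I$. If $b+t=L$, it also replaces $A$ by $AS_L$. Sign flips preserve the law of the matrices. The next lemma is the symmetry used in [7].

**Lemma 4** (Decoupling). *For each mask sequence $D$, let $\mathcal A_D$ be an event invariant under sign flips. Let $D(v)$ be the masks of a fixed input $v\ne0$ at layer $b$. Let $\tilde D$ be uniformly random masks, independent of all matrices. Then*
$$\mathbb P(\mathcal A_{D(v)})\le\mathbb P(\mathcal A_{\tilde D})+t2^{-n}.$$

*Proof.* Except with probability $t2^{-n}$, no layer maps $v$ to zero, and then almost surely no preactivation vanishes. In that case, $D(v)=D$ requires every entry of every vector $W_lD_{l-1}W_{l-1}\cdots D_{b+1}W_{b+1}v$ to be nonzero, with the sign prescribed by $D$. A flip multiplies the $l$-th of these vectors by $S_l$. After a uniformly random flip, the requirement thus holds with conditional probability at most $2^{-nt}$, while $\mathcal A_D$ is unaffected. Summing $2^{-nt}\mathbb P(\mathcal A_D)$ over $D$ gives the claim. ∎

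*Proof of Theorem 1.* Fix $\ell$ and condition on $W_1,\dots,W_\ell$ with $x_\ell\ne0$. For fixed masks, $B_\ell$ is invariant under flips of the layers above $\ell$. By Lemma 4, we may bound the probability of any event concerning $B_\ell$ as if these masks were independent and uniform, at an additive cost of $L2^{-n}$.

With overwhelming probability, each such mask has at least $n/4\ge m$ ones. Given the masks, $B_\ell$ then has rank $m$ almost surely. Its law is invariant under right multiplication by orthogonal matrices, so $P_\ell$ is uniform. Theorems 2 and 3 therefore hold with $P=P_\ell$. By a union bound, they hold simultaneously for all values of $\ell$ used by the algorithm. The hypothesis of Theorem 3 follows from (2), since $k\min\{L,L_0\}\le\min\{kL,\sqrt{kn}\}$.

Given a nonzero $x_{l-1}$, each entry of $W_l\bar x_{l-1}$ is $N(0,2/n)$. Except with probability $O(n^{-3/2})$, all $nL$ of these entries have magnitude at least $n^{-3-1/a}$. Since $\|W_l\|\le4$, a negligible error in $\bar x_{l-1}$ changes none of their signs. By induction, the algorithm finds every true mask.

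The last step thus solves $AD_LW_L\cdots D_1W_1\hat z=y$. With overwhelming probability, each true mask has at least $k$ ones. Almost surely, the product has rank $k$ for all such mask sequences, so $\hat z=z$. Each subroutine uses polynomially many matrix operations. ∎

### A.2 Proofs for Section 4.1: The Smoothed Forward Pass

**Lemma 5** (Schedule). *Let $q_0\in(0,1]$, $q_{l+1}=(1+\eta)F(q_l)$ and $\Gamma_l=\prod_{j<l}F'(q_j)$. For $l\le L_0$,*
$$q_l\le\frac C{(1+l)^2},\qquad \frac{q_l}{\Gamma_l}\le Cq_0(1+l).$$

*Proof.* We have $F(0)=0$, $\frac12\le F'\le1$ and $F(1)=1-1/\pi$. In particular, $q_l<1$ for $l\ge1$. With $\kappa=\sqrt2/\pi$,
$$F'(q)=1-\kappa\sqrt q+O(q^{3/2}),\qquad F(q)/q=1-\tfrac23\kappa\sqrt q+O(q^{3/2}).$$
The function $F(q)^{-1/2}-q^{-1/2}$ is continuous and positive on $(0,1]$, and it tends to $\kappa/3$ at zero. It therefore lies in $[c,C]$. Since $(1+\eta)^{L_0}\le2$, it follows that $q_l^{-1/2}$ is within constant factors of $q_0^{-1/2}+l$. This proves the first bound and gives $\sum_lq_l\le C$.

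The expansions also give $F'(q)\ge e^{-Cq}(F(q)/q)^{3/2}$. Telescoping yields $\Gamma_l\ge c(q_l/q_0)^{3/2}$. Hence $q_l/\Gamma_l\le Cq_0^{3/2}q_l^{-1/2}\le Cq_0(1+l)$. ∎

**Lemma 6** (One layer). *Let a fixed state $(u,M,q)$ cover a fixed unit vector $x$, and let $x^+=(Wx)_+$. Then*
$$M^{+\top}x^+=\lambda M^\top x+\Xi+\Xi',$$
*where $\lambda\in[F'(q),1]$ does not depend on $W$. In every unit direction, $\Xi$ is an average of $n$ independent centered variables of subexponential norm at most $C\|M\|\sqrt q$. With probability at least $1-Ce^{-H}$, the new state covers $x^+$ and*
$$\big|\|x^+\|^2-1\big|\le\eta,\qquad \|M^+\|^2\le(1+\eta)F'(q)\|M\|^2,\qquad \|\Xi'\|\le C\eta\|M\|\sqrt q\,(\sqrt q+\eta).$$

*Proof.* Let $\rho=1-q$ and $\rho'=\sqrt\rho\,\langle u,x\rangle$, so that $\rho\le\rho'\le1$. With $t$ as in (3), put
$$\mu=\sqrt{2/n}\,\varphi_q(t),\qquad N=\mathrm{diag}(\psi_q(t))WM,\qquad \omega=x^+-\mu .$$
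The definition of $\Psi$ gives $\mathbb E\|x^+\|^2=1$, $\mathbb E\|\mu\|^2=\Psi(\rho)$ and $\mathbb E\langle x^+,\mu\rangle=\Psi(\rho')$. Since $\Psi$ is increasing and 1-Lipschitz,
$$\mathbb E\|\omega\|^2\le F(q),\qquad 0\le\mathbb E\langle\mu,\omega\rangle\le q .$$
Because $M^\top u=0$, the matrix $WM$ is independent of $t$. Hence
$$\mathbb EN^\top N=F'(q)M^\top M,\qquad \mathbb EN^\top\mu=0,\qquad \mathbb EN^\top x^+=\Psi'(\rho')M^\top x .$$
The last identity is Gaussian integration by parts in the directions orthogonal to $u$. Set $\lambda=\Psi'(\rho')\ge F'(q)$. Since $u^+$ is parallel to $\mu$, the decomposition holds with
$$\Xi=N^\top\omega-\mathbb EN^\top\omega,\qquad \Xi'=-N^\top\mu\,\langle\mu,\omega\rangle/\|\mu\|^2 .$$

Write row $i$ of $W$ as $\sqrt{2/n}\,w_i^\top$. Then
$$\sqrt{n/2}\,|\omega_i|\le|\langle w_i,x-\sqrt\rho\,u\rangle|+\sqrt q,\qquad \|x-\sqrt\rho\,u\|^2=1-2\rho'+\rho\le q .$$
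Thus $\sqrt n\,\omega_i$ has subgaussian norm at most $C\sqrt q$. The variables $\sqrt n\,\mu_i$ and $\sqrt n\,x_i^+$ have subgaussian norm at most $C$, and the rows of $\sqrt n\,N$ have subgaussian norm at most $C\|M\|$. This proves the claim about $\Xi$.

Let $\delta=C\sqrt{H/n}=o(\eta)$. By (F1) and a $\frac14$-net in $\mathbb R^k$, the following hold with probability at least $1-Ce^{-H}$:
$$\big|\|x^+\|^2-1\big|\le\delta,\qquad \|\omega\|^2\le F(q)+\delta q,\qquad \|N\|^2\le(F'(q)+\delta)\|M\|^2,$$
$$\|\mu\|^2\ge\tfrac14,\qquad \|N^\top\mu\|\le\delta\|M\|,\qquad |\langle\mu,\omega\rangle|\le q+\delta\sqrt q .$$
These imply the three stated inequalities. As $F(q)\ge q/2$, they also give $\|x^+-\mu\|^2\le q^+\|x^+\|^2$, where $q^+<1$. So the angle between $x^+$ and $\mu$ is acute, with squared sine at most $q^+$. This says that the new state covers $x^+$. ∎

### A.3 Proofs for Section 4.2: Recovering the Last Mask

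Write $K(p,T)=C_1e^{C_1pT/n}$, where $C_1$ is a sufficiently large absolute constant. In the next two lemmas, the layers of a block are numbered $1,\dots,T$.

**Lemma 7** (Linearization). *Fix $x,v$ with $\|x\|=1$ and $\|x-v\|\le r$. Let $x^l,v^l$ be their values after $l$ layers. Let $J^l$ be the product of the first $l$ weight matrices with the masks of $v$. Let $p\ge1$ and $K=K(p,T)$, and suppose that*
$$\epsilon^2:=4KrT+100p/n\le1 .$$
*With probability at least $1-e^{-p}$, either $\|x^l\|<\frac12$ for some $l\le T$, or*
$$\|x^l-v^l\|\le Kr\quad\text{and}\quad\|x^l-J^lx\|\le K\epsilon r\qquad\text{for all }l\le T.$$

*Proof.* Put $h^l=x^l-v^l$, $g^l=x^l-J^lx$ and $Z_l=\|g^l\|^2+\epsilon^2\|h^l\|^2$. Stop the process when $\|x^l\|<\frac12$ or $\|h^l\|>Kr$. Before stopping, the angle between $x^l$ and $v^l$ is at most $\theta:=4Kr$. Note that $\theta/\epsilon^2\le1/T$.

Condition on such a layer and drop the index $l$. If $Z=0$, it stays zero, so assume $Z>0$. Let $w$ be a standard Gaussian vector, and let $\iota$ indicate that $\langle w,x\rangle$ and $\langle w,v\rangle$ have different signs. The next value $Z^+$ is the average of $n$ independent copies of
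$$U=2\Big(\mathbf 1\{\langle w,v\rangle>0\}\langle w,g\rangle+\iota|\langle w,x\rangle|\Big)^2+2\epsilon^2\big(\langle w,x\rangle_+-\langle w,v\rangle_+\big)^2 .$$
We have $\mathbb E\iota\le\theta$ and $\iota|\langle w,x\rangle|\le\iota|\langle w,h\rangle|$.

Let $Q$ be the squared norm of the projection of $w$ onto $\mathrm{span}(x,v,g)$. It is chi-square with at most three degrees of freedom. It is independent of $\iota$, which depends only on the direction of that projection. The symmetry $w\mapsto-w$ gives
$$2\,\mathbb E\,\mathbf 1\{\langle w,v\rangle>0\}\langle w,g\rangle^2=\|g\|^2,\qquad 2\,\mathbb E\big(\langle w,x\rangle_+-\langle w,v\rangle_+\big)^2\le\|h\|^2 .$$
Therefore
$$\mathbb EU\le Z+12\theta\|g\|\|h\|+6\theta\|h\|^2\le Z(1+18/T),\qquad U/Z\le4Q(1+\iota/\epsilon^2).$$

Let $t=p/n\le\epsilon^2/100$, so that $tU/Z\le0.08\,Q$. Using $e^b\le1+b+b^2e^b$ for $b\ge0$, we get
$$\mathbb Ee^{tU/Z}\le1+t(1+18/T)+Ct^2(1+\theta/\epsilon^4)\le\exp\big(t+Ct/T+Ct^2\big),$$
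where the last step uses $t\theta/\epsilon^4\le1/T$. Since $b^p\le e^{p(b-1)}$ for $b\ge0$,
$$\mathbb E(Z^+/Z)^p\le\exp\big(Cp/T+Cp^2/n\big).$$

Thus $Z_l^p\exp(-l(Cp/T+Cp^2/n))$, stopped as above, is a nonnegative supermartingale, and $Z_0\le\epsilon^2r^2$. By the maximal inequality, with probability at least $1-e^{-p}$ we have $Z_l\le K^2\epsilon^2r^2$ for all $l\le T$ up to and including the stopping time. This implies $\|h^l\|\le Kr$ and $\|g^l\|\le K\epsilon r$. In particular, the process can stop only because $\|x^l\|<\frac12$. ∎

**Lemma 8** (Long and short products). *Fix $v\ne0$, a vector $x$, and a subspace $E_0$ of dimension $s$. Let $T'\le T\le n$ and $1\le p\le s$ be integers with $s(1+sT/n)\le cn$. With the masks of $v$, let $J_1$ be the product over the first $T-T'$ layers and $J_2$ the product over the last $T'$. With probability at least $1-3e^{-p}-e^{-cn}$,*

1. *$\mathrm{dist}(J_1x,J_1E_0)\le K(p,T)\,e^{-s(T-T')/n}\,\mathrm{dist}(x,E_0)$;*
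2. *$K(s,T')^{-1}\|\xi\|\le\|J_2\xi\|\le K(s,T')\|\xi\|$ for all $\xi\in J_1(E_0+\mathbb Rx)$.*

*Proof.* Both statements are invariant under sign flips. By Lemma 4, we may take the masks to be independent and uniform.

(1) Except with probability $Te^{-n/8}$, each mask has a number of ones $d\ge n/4>s$. The image of $E_0$ then keeps dimension $s$ almost surely. A Gaussian matrix acts independently on a subspace and on its orthogonal complement. Each layer therefore multiplies the squared distance by an independent factor $\frac2n\chi^2_{d-s}$.

We have $\mathbb E(\chi^2_b)^p\le(b+2p)^p$. Together with Hoeffding's lemma for $d\sim\mathrm{Bin}(n,\frac12)$, this gives
$$\mathbb E\Big[\big(\tfrac2n\chi^2_{d-s}\big)^p\mathbf 1\{d>s\}\Big]\le\mathbb E\exp\Big(p\Big(\frac{2(d-s+2p)}n-1\Big)\Big)\le\exp\Big(-\frac{2ps}n+\frac{5p^2}n\Big).$$
Multiplying over the layers and applying Markov's inequality proves (1), with a further failure probability of $e^{-p}$.

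(2) Condition on $J_1$. For a fixed unit vector $\xi$, the quantity $\|J_2\xi\|^2$ is distributed as a product of $T'$ independent copies of $X=\frac2n\sum_i\delta_i\gamma_i^2$. Here the $\delta_i$ are fair bits and the $\gamma_i$ are standard Gaussians. Put $Y=X-1$. Then $\log X\le Y$, and on $\{X\ge\frac12\}$ we have $-\log X\le-Y+\min\{Y^2,|Y|\}$. By (F1) and Cauchy–Schwarz, for $1\le t\le cn$,
$$\mathbb EX^t\le e^{Ct^2/n},\qquad \mathbb E\big[X^{-t}\mathbf 1\{X\ge\tfrac12\}\big]\le e^{Ct^2/n},\qquad \mathbb P(X<\tfrac12)\le2e^{-cn}.$$

Take $t=4(s+1)$ and $\beta=C'(1+sT'/n)$ with $C'$ large. Markov's inequality gives
$$\mathbb P\big(\big|\log\|J_2\xi\|\big|>\beta\big)\le2e^{-4\beta(s+1)}+2T'e^{-cn}.$$
Take a union bound over an $(e^{-2\beta}/4)$-net of the unit sphere of $J_1(E_0+\mathbb Rx)$. The net has at most $e^{3\beta(s+1)}$ points, and the hypothesis on $s$ keeps the second term exponentially small in $n$. On the resulting event, $J_2$ has norm at most $2e^\beta$ on this subspace. Its least singular value there is at least $e^{-\beta}-2e^\beta e^{-2\beta}/4=e^{-\beta}/2$. ∎

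*Proof of Theorem 2.* Choose $R\ge\max\{256,(120C_1)^2\}$ and $C_*=12\log R+14$. Put $p_j=\lceil s_j/\sqrt R\rceil$ and $b_j=\ell-T_j$.

**Parameters.** Since $L>L_0$, (2) gives $m\ge\sqrt{kn}\log^{C_*-3}n$. Also $R^{j_*}\le R(\log n)^{12\log R}$. Hence $T_0\log^5n\le L_0$ and $\sqrt n\le s_j\le m/\log n$. Moreover,
$$r_jT_j\le e^{-4\tau_j},\qquad p_j/n\le e^{-4\tau_j},\qquad K(p_j,T_j)\le e^{\tau_j/20},\qquad K(s_j,T_j/R)\le e^{\tau_j/20}. \tag{5}$$
The first bound follows by induction from $\tau_{j+1}\le1.1\tau_j$, and the second from $p_j\le m$. The last two follow from $s_jT_j/n\le2\tau_j$, the choice of $R$, and $\tau_j\ge\log\log n$.

For $j\ge11\log\log n$, we have $\tau_j=\frac14\log(n/m)\ge\frac a{12}\log n$. It follows that $r_{j_*}$ is negligible.

**Initialization.** The state $(0,0,1)$ covers every nonzero vector. By Lemmas 5 and 6, with overwhelming probability,
$$\|v_0-\bar x_{b_0}\|\le\sqrt{2q_{L_0-T_0}}\le C/L_0\le r_0 .$$

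**Candidate sets.** Let $\mathcal V_0=\{v_0\}$ if $\|v_0-\bar x_{b_0}\|\le r_0$, and let $\mathcal V_0=\emptyset$ otherwise. For each $v\in\mathcal V_j$, form $E$ and its grid as Peel would. Let $\mathcal V_{j+1}$ consist of all points of these grids that lie within $r_{j+1}$ of $\bar x_{b_{j+1}}$.

By induction, $\mathcal V_j$ is determined by $z$ and $W_1,\dots,W_{b_j}$. A volume comparison shows that a ball of radius $r$ contains at most $e^{2s}$ points of a grid of mesh $r/\sqrt s$ in dimension at most $s$. Hence
$$|\mathcal V_j|\le\exp\Big(2\sum_{i<j}s_i\Big)\le e^{8s_j/R}\le e^{p_j/2}.$$

Condition on $W_1,\dots,W_{b_j}$. For each $v\in\mathcal V_j$, apply Lemma 7 with $x=\bar x_{b_j}$ and $(r,p,T)=(r_j,p_j,T_j)$. By (5), its parameter satisfies $\epsilon^2\le e^{-3\tau_j}$. For $j<j_*$, also apply Lemma 8 with $s=s_j$ and $T'=T_{j+1}$; its hypothesis holds because $s_j(1+2\tau_j)\le m$. Then condition on all the weights and apply (F3) to $J_2E+\mathbb Rx_\ell$ with $h=s_j+1=o(m)$.

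For one candidate, the total failure probability is at most $Ce^{-p_j}$. Since $p_j\ge\sqrt{n/R}$, all these conclusions hold for all $j$ and all candidates with overwhelming probability. We work on this event and on (4), which excludes the first alternative in Lemma 7.

**One step.** Suppose $v_j\in\mathcal V_j$, and rescale so that $\|x_{b_j}\|=1$. Write $r=r_j$, $\tau=\tau_j$ and $K=e^{\tau/20}$. Lemma 7 gives
$$\|x_{b_{j+1}}-J_1x_{b_j}\|\le re^{-\tau},\qquad \|x_\ell-J_2J_1x_{b_j}\|\le re^{-\tau}.$$
Let $\zeta$ be the projection of $J_1x_{b_j}$ onto $E$. Since $v_j\in E_0$, Lemma 8 gives
$$\|J_1x_{b_j}-\zeta\|\le Kre^{-0.9\tau},\qquad\text{and hence}\qquad \|J_2\zeta-x_\ell\|\le2K^2re^{-0.9\tau}.$$
By (F3) and the optimality of $\hat\xi$, we have $\|J_2\hat\xi-x_\ell\|\le2\|J_2\zeta-x_\ell\|$. Part 2 of Lemma 8 now yields $\|\hat\xi-\zeta\|\le6K^3re^{-0.9\tau}$. Therefore
$$\|\hat\xi-x_{b_{j+1}}\|\le8re^{-3\tau/4}\le r_{j+1}/8 .$$
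Since $\|x_{b_{j+1}}\|\ge\frac12$, the normalized vectors differ by at most $r_{j+1}/2$. Rounding adds at most $r_{j+1}/2$, so $v_{j+1}\in\mathcal V_{j+1}$.

By induction, $v_{j_*}\in\mathcal V_{j_*}$. Lemma 7, (4) and (5) then give $\|\bar v-\bar x_{\ell-1}\|\le4nr_{j_*}$ for the returned vector $v$. This is negligible. ∎

### A.4 Proofs for Section 5: The Shallow Problem

By homogeneity, assume $\|z\|=1$.

**Lemma 9** (Search direction). *Under the hypotheses of Theorem 3, let a fixed state $(u,I-uu^\top,q)$ cover $z$. With probability at least $1-C\ell e^{-H}$, there is $\Lambda>0$ such that*
$$\big\|d(u,q)/\Lambda-(I-uu^\top)z\big\|\le10^{-4}\sqrt q .$$

*Proof.* Apply Lemma 6 to successive layers, conditionally on the earlier ones, and stop at the first failure of its conclusions. A failure occurs with probability at most $C\ell e^{-H}$. Until then, the state covers $x_l$, and we have $\|x_l\|\le2$ and $\|M_l\|^2\le2\Gamma_l$.

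Let $\lambda_l,\Xi_l,\Xi_l'$ be the terms of Lemma 6 for the step from layer $l$ to layer $l+1$, with the last two multiplied by $\|x_l\|$. Put $\Lambda_l=\prod_{j<l}\lambda_j\ge\Gamma_l$. If no failure occurs, then
$$\frac{M_\ell^\top x_\ell}{\Lambda_\ell}=(I-uu^\top)z+\sum_{l<\ell}\frac{\Xi_l}{\Lambda_{l+1}}+\sum_{l<\ell}\frac{\Xi'_l}{\Lambda_{l+1}} .$$
By Lemma 5,
$$\frac{\|M_l\|\sqrt{q_l}}{\Lambda_{l+1}}\le C\sqrt{q_l/\Gamma_l}\le C\sqrt{q\ell}.$$

The number $\Lambda_{l+1}$ is determined by the first $l$ layers, so the first sum, stopped, is a martingale. Apply the moment generating function bound of (F1) conditionally at each layer, and take a union bound over a $\frac12$-net of the unit sphere of $\mathbb R^k$. With probability at least $1-e^{-H}$, the first sum has norm at most
$$C\sqrt{q\ell}\,\sqrt{\ell H/n}\le C\eta\ell\sqrt q .$$
Since $\sum_{l<\ell}\sqrt{q_l}\le C\log(2\ell)$, the second sum has norm at most
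$$C\eta\sqrt{q\ell}\,\big(\log(2\ell)+\eta\ell\big)\le C\eta\ell\sqrt q .$$

It remains to compare $d(u,q)$ with $M_\ell^\top x_\ell$. Write $x_\ell=\alpha u_\ell+x^\perp$ with $x^\perp\perp u_\ell$, so that $\|x^\perp\|\le2\sqrt{q_\ell}$. Apply (F3) with $h=H$ to the span of $u_\ell$, $x_\ell$ and the columns of $M_\ell$. The distortion is $\delta=C\sqrt{H/m}=o(1)$. Hence $|\hat\alpha-\alpha|\le2\delta\|x^\perp\|$ and $\|x_\ell-\hat\alpha u_\ell\|\le2\|x^\perp\|$. As $M_\ell^\top u_\ell=0$,
$$\frac{\|d(u,q)-M_\ell^\top x_\ell\|}{\Lambda_\ell}\le C\delta\sqrt{q_\ell/\Gamma_\ell}\le C\sqrt{qH\ell/m}.$$
Both $\eta\ell$ and $H\ell/m$ are at most $1/\log n$. The lemma follows with $\Lambda=\Lambda_\ell$. ∎

*Proof of Theorem 3.* Let $\mathcal U_i$ consist of the normalized points of the round-$i$ grid that lie, before normalization, within $0.76\,\sigma_{i-1}$ of $z$. This set is deterministic and has at most $C^k$ elements. Each $u\in\mathcal U_i$ satisfies
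$$\|u-z\|\le\arcsin(0.76\,\sigma_{i-1})\le\sigma_i,$$
so $(u,I-uu^\top,\sigma_i^2)$ covers $z$. Since $H=k\log^2n$, with overwhelming probability Lemma 9 holds for all these states and for $(0,I,1)$.

We show by induction that $\|\tilde u-z\|\le\frac34\sigma_i$ after round $i$. For $i=0$, this follows from Lemma 9 at $(0,I,1)$. In round $i\ge1$, rounding moves $\tilde u$ by at most $\sigma_{i-1}/100$, so $u\in\mathcal U_i$. Put $\Delta=z-u$. Then $\|(I-uu^\top)z-\Delta\|=\|\Delta\|^2/2$, and Lemma 9 gives
$$\|d(u,\sigma_i^2)/\Lambda-\Delta\|\le\sigma_i/1000 .$$
If $\|\Delta\|\le\sigma_i/4$, any step of length at most $\sigma_i/2$ leaves an error of at most $\frac34\sigma_i$. Otherwise, the step direction is within $0.008$ of $\bar\Delta$, and the new error is at most
$$\big|\|\Delta\|-\sigma_i/2\big|+0.004\,\sigma_i\le\tfrac34\sigma_i .$$
This proves the first claim.

In the last round, $\sigma_i$ is negligible. Apply Lemma 7 to every element of the last set $\mathcal U_i$, with $x=z$, $p=H$ and $T=\ell$. Here $K(H,\ell)\le C$, because $HL_0\le n$. A union bound and (4) give the second claim. ∎
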